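\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathrsfs}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\scrk}{\mathscr{K}}
\newcommand{\scru}{\mathscr{U}}

\title{A short proof of strong consistency of MLE for finite location-scale mixtures
when the ratios of the scale parameters are constrained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The likelihood of a finite mixture of location-scale distributions is unbounded,
and one remedy is to require the ratios of the scale parameters to be at least $b_n$,
where $n$ is the sample size.
Tanaka proved that the resulting maximum likelihood estimator (MLE) is strongly consistent
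for $b_n=b_0\exp(-n^d)$, $0<d<1$.
We give a short self-contained proof, based on one inequality
for the effect of truncating the density.
The proof covers every $b_n\to0$ with $\log b_n=o(n)$, needs a weaker tail condition,
and allows the model to have more components than the true distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mixture of $M$ location-scale distributions has the density
\[
 f(x;\theta)\equiv\sum_{m=1}^M\alpha_m f_m(x;\mu_m,\sigma_m),
 \qquad
 f_m(x;\mu,\sigma)=\frac1\sigma f_m\Bigl(\frac{x-\mu}{\sigma};0,1\Bigr),
\]
with parameter $\theta=(\alpha_1,\mu_1,\sigma_1,\dots,\alpha_M,\mu_M,\sigma_M)$.
The standardized densities $f_m(x;0,1)$ are known and may differ from one another.
A component can collapse onto a single observation, and this makes the likelihood unbounded.

For normal components, \citet{H1985} obtained a consistent estimator by requiring
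$\sigma_m/\sigma_{m'}\ge b$ for all $m,m'$,
and asked whether $b$ may tend to zero as the sample size $n$ grows.
\citet{T2006} answered this for general components by showing that
$b_n=b_0\exp(-n^d)$, $0<d<1$, is allowed.
\citet{T2009} derived the same result from a theorem on penalized likelihood.
These are the only proofs of the full result that we know.
Both rest on the theorem of \citet{TT2006},
in which the scale parameters themselves are bounded from below,
and much of the work lies in that theorem.
Its proof establishes a uniform Kullback--Leibler gap for mixtures with fewer components,
bounds the density by step functions, controls the extremes of the sample,
and passes through successively finer coverings of the parameter space.

A second line of work treats normal mixtures.
\citet{TCZ2007} allow $\log(1/b_n)$ to be of order $(\log n)^2$.
\citet{CTZ2008} prove consistency of a penalized MLE, also when $M$ is larger than necessary,
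and \citet{C2017} streamlines their proof.
There the observations in short intervals are counted by Bernstein's inequality,
and the parameter space is split according to which scale parameters are small.
\citet{LLLP2019} treat general components with a common scale parameter,
under the tail condition used below.

Our proof replaces these decompositions by one inequality (lemma~\ref{lem:key}),
valid for all $n$ and all $\theta$ at once.
It bounds the change in the log likelihood when the density is cut off at a height $K$.
The only fact about the sample behind it is that the average of $|x_i-x_j|^{-1/3}$
over pairs stays bounded.
The truncated density is bounded, so the classical compactness argument applies to it directly.
We use no earlier result on mixtures. The probabilistic tools are Chebyshev's inequality,
the Borel--Cantelli lemma and the strong law of large numbers.

Several ideas are borrowed.
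The compactness argument is that of \citet{W1949} and \citet{KW1956}.
The observation that a mixture density is high only on a few short intervals,
whose observations should then be counted, is in \citet{TT2006} and \citet{CTZ2008}.
Bounding the mass of a small set by a sum of inverse distances is the energy method
of potential theory; see \citet[chapter~8]{M1995}.
What we add is the use of that method for the count,
and the integration of the count over all levels of the density.

Section~\ref{sec:notation} contains the notation and some elementary facts.
The theorem is stated in section~\ref{sec:main} and proved in section~\ref{sec:proof}.
Section~\ref{sec:conclusion} comments on its scope.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Notation}

Let $\Delta$ be the set of nonnegative weights $(\alpha_1,\dots,\alpha_M)$ with sum one,
and let $\Theta\equiv\Delta\times(\real\times(0,\infty))^M$.
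Write $\sigma_{(1)}$ and $\sigma_{(M)}$ for the smallest and the largest scale parameter
of $\theta$, and put
\[
 \Theta_b\equiv\{\theta\in\Theta\mid\sigma_{(1)}\ge b\,\sigma_{(M)}\}.
\]
The observations $x_1,x_2,\dots$ are independent with density
$f_0(x)\equiv f(x;\theta_0)$, where $\theta_0\in\Theta$.
Expectation under $f_0$ is denoted by $E_0$. We write
\[
 \ell_n(\theta)\equiv\frac1n\sum_{i=1}^n\log f(x_i;\theta),\qquad
 L_0\equiv E_0[\log f_0(x)],\qquad
 R_n(V)\equiv\#\{i\le n\mid x_i\in V\}.
\]
Finally, $a\wedge b\equiv\min\{a,b\}$, $\log^+y\equiv\max\{\log y,0\}$ and $\log0\equiv-\infty$.

\subsection{Identifiability and strong consistency}

Several parameters may give the same mixture, so we put
\[
 \Theta(\theta)\equiv\{\theta'\in\Theta\mid f(x;\theta')=f(x;\theta)\ \text{for a.e. }x\},
 \qquad \Theta_0\equiv\Theta(\theta_0).
\]
Let $\dist$ be the Euclidean distance,
extended to sets by taking the infimum over pairs of points.
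We use the definition of \citet{T2006}, which follows \citet{R1981}.

\begin{definition}
\label{def:consistency}
An estimator $\hat\theta_n$ is called strongly consistent when
$\dist(\Theta(\hat\theta_n),\Theta_0)\to0$ with probability one.
\end{definition}

\subsection{Preliminaries}

We need two regularity conditions.

\begin{assumption}
\label{ass:tail}
For some $v_0,v_1>0$ and $\beta>1$, we have
$f_m(x;0,1)\le v_0\wedge v_1|x|^{-\beta}$ for all $x$ and $m$.
\end{assumption}

\begin{assumption}
\label{ass:cont}
For each $\theta\in\Theta$, the map $\theta'\mapsto f(x;\theta')$ is continuous at $\theta$
for all $x$ outside a null set, which may depend on $\theta$.
\end{assumption}

Assumption~\ref{ass:cont} is assumption~3 of \citet{T2006}.
It is stated there on compact subsets of $\Theta$,
which is equivalent because $\Theta$ is locally compact.
The result to be reproved is the following.

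\begin{thm}[\citealp{T2006}]
\label{thm:tanaka}
Let assumption~\ref{ass:tail} hold with $\beta>2$, and let assumption~\ref{ass:cont} hold.
Suppose also that the suprema of $f(x;\theta)$ over small balls in $\Theta$ are measurable,
that $E_0|\log f_0(x)|<\infty$, and that $f_0$ is not a mixture of fewer than $M$ of the components.
If $b_n=b_0\exp(-n^d)$ with $b_0>0$ and $0<d<1$,
then the MLE over $\Theta_{b_n}$ is strongly consistent.
\end{thm}

We record some consequences of assumptions~\ref{ass:tail} and~\ref{ass:cont}.
Put $v\equiv\max\{1,v_0,v_1\}$.
Since $1\wedge|z|^{-\beta}\le|z|^{-\gamma}$ for $0\le\gamma\le\beta$, we have
\begin{equation}
 f_m(x;\mu,\sigma)\le\frac{v\,\sigma^{\gamma-1}}{|x-\mu|^{\gamma}},
 \qquad 0\le\gamma\le\beta.
 \label{eq:bound}
\end{equation}
For $\gamma=0$ the bound is $v/\sigma$ for all $x$, and for $\gamma=1$ it does not involve $\sigma$.
In particular $f_0$ is bounded and is $O(|x|^{-\beta})$.
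Hence $L_0$ is finite: for $1/\beta<p<1$,
the function $f_0|\log f_0|$ is at most a constant times the integrable function $f_0^p$.

The space $\Theta$ is open and dense in the compact metrizable space
\[
 \bar\Theta\equiv\Delta\times([-\infty,\infty]\times[0,\infty])^M.
\]
For $\theta^*\in\bar\Theta$, let $\scrk(\theta^*)$ be the set of $m$ with
$(\mu_m^*,\sigma_m^*)\in\real\times(0,\infty)$, and define
\[
 f(x;\theta^*)\equiv\sum_{m\in\scrk(\theta^*)}\alpha_m^*f_m(x;\mu_m^*,\sigma_m^*).
\]
This is a bounded function with integral at most one, and
\begin{equation}
 \lim_{\theta\to\theta^*,\ \theta\in\Theta}f(x;\theta)=f(x;\theta^*)
 \qquad\text{for a.e. }x.
 \label{eq:limit}
\end{equation}
Indeed, a component with $m\in\scrk(\theta^*)$ converges by assumption~\ref{ass:cont},
applied with $\alpha_m=1$.
Any other component tends to zero at each $x\ne\mu_m^*$ by (\ref{eq:bound}):
take $\gamma=0$ if $\sigma_m^*=\infty$, take $\gamma=1$ if $\mu_m^*=\pm\infty$,
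and take $\gamma=\beta$ in the remaining case, where $\sigma_m^*=0$.

For a nonempty open set $U\subset\bar\Theta$, put
$f(x;U)\equiv\sup_{\theta\in U\cap\Theta}f(x;\theta)$.
Shifting $x$ and all the $\mu_m$ by the same amount does not change $f(x;\theta)$.
Therefore each set $\{x\mid f(x;U)>t\}$ is open, and $f(x;U)$ is measurable.

\section{Main result}
\label{sec:main}

\begin{thm}
\label{thm:main}
Let assumptions~\ref{ass:tail} and~\ref{ass:cont} hold,
and let $b_n>0$ satisfy $b_n\to0$ and $n^{-1}\log b_n\to0$.
Then, with probability one, every sequence $\theta_n\in\Theta_{b_n}$
(defined for large $n$) such that
\begin{equation}
 \liminf_{n\to\infty}\,\{\ell_n(\theta_n)-\ell_n(\theta_0)\}\ge0
 \label{eq:near}
\end{equation}
satisfies $\dist(\theta_n,\Theta_0)\to0$.
In particular, the MLE over $\Theta_{b_n}$ is strongly consistent.
\end{thm}

The last sentence follows from the rest.
For large $n$ we have $\theta_0\in\Theta_{b_n}$, so a maximizer $\hat\theta_n$ satisfies
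(\ref{eq:near}), and
$\dist(\Theta(\hat\theta_n),\Theta_0)\le\dist(\hat\theta_n,\Theta_0)$.
If the maximum is not attained, the theorem applies to approximate maximizers.
The choice $b_n=b_0\exp(-n^d)$ gives theorem~\ref{thm:tanaka}.

\section{Proof}
\label{sec:proof}

In subsection~\ref{sec:reduction} we state the truncation inequality
and deduce theorem~\ref{thm:main} from it.
The inequality is proved in subsection~\ref{sec:key}.

\subsection{Truncating the density}
\label{sec:reduction}

\begin{lem}
\label{lem:key}
With probability one there is a finite $C$, depending on the sequence $x_1,x_2,\dots$,
such that for all $n\ge1$, $\theta\in\Theta$, $K>0$ and $\gamma\in\{1,\beta\}$,
\begin{equation}
 \ell_n(\theta)\le\frac1n\sum_{i=1}^n\log\{f(x_i;\theta)\wedge K\}
 +\frac Mn\log^+\frac{v}{K\sigma_{(1)}}
 +C\biggl(\frac{\sigma_{(M)}^{\gamma-1}}{K}\biggr)^{1/(6\gamma)}.
 \label{eq:key}
\end{equation}
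\end{lem}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Let $\scru$ be a countable base of nonempty open sets of $\bar\Theta$.
By the strong law of large numbers, with probability one we have $\ell_n(\theta_0)\to L_0$ and
\begin{equation}
 \frac1n\sum_{i=1}^n\log\{f(x_i;U)\wedge K\}\to E_0[\log\{f(x;U)\wedge K\}]
 \qquad(U\in\scru,\ K=1,2,\dots).
 \label{eq:slln}
\end{equation}
The summands are bounded above, and the limit may be $-\infty$.
Fix a sample sequence for which these limits and lemma~\ref{lem:key} hold.
Let $\theta_n\in\Theta_{b_n}$ satisfy (\ref{eq:near}), so that $\liminf\ell_n(\theta_n)\ge L_0$.
Let $s_n$ be the largest scale parameter of $\theta_n$. The smallest is then at least $b_ns_n$.

First apply (\ref{eq:key}) with $\gamma=\beta$ and $K=s_n^{\beta-1}$.
Whenever $s_n\le1$, it gives
\[
 \ell_n(\theta_n)\le\Bigl(\beta-1-\frac{M\beta}{n}\Bigr)\log s_n
 +\frac Mn\log^+\frac v{b_n}+C.
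\]
The right side would tend to $-\infty$ along any subsequence with $s_n\to0$.
Hence $\inf_ns_n>0$.

Since $\bar\Theta$ is compact, it suffices to prove $\dist(\theta_n,\Theta_0)\to0$
along each subsequence on which $\theta_n$ converges to some $\theta^*\in\bar\Theta$.
Take such a subsequence and put $g(x)\equiv f(x;\theta^*)$.
Apply (\ref{eq:key}) again, now with $\gamma=1$ and a fixed integer $K$.
The middle term is at most $(M/n)\log^+\{v/(Kb_ns_n)\}$, which tends to zero.
If $\theta^*\in U\in\scru$, then $\theta_n\in U$ eventually, and (\ref{eq:slln}) yields
\[
 L_0\le E_0[\log\{f(x;U)\wedge K\}]+CK^{-1/6}.
\]
Let $U$ decrease through a base of neighborhoods of $\theta^*$.
By (\ref{eq:limit}) and monotone convergence, the expectation decreases to
$E_0[\log\{g(x)\wedge K\}]$, which is at most $E_0[\log g(x)]$.
Letting $K\to\infty$, we obtain $L_0\le E_0[\log g(x)]$.
Because $\log y\le2(\sqrt y-1)$ and $\int g\,\rmd x\le1$,
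\[
 0\le E_0\Bigl[\log\frac{g(x)}{f_0(x)}\Bigr]
 \le2\int\sqrt{gf_0}\,\rmd x-2
 \le-\int\bigl(\sqrt g-\sqrt{f_0}\bigr)^2\rmd x.
\]
Thus $g=f_0$ almost everywhere.

In particular $\int g\,\rmd x=1$, so $\alpha_m^*=0$ for every $m\notin\scrk(\theta^*)$.
For these $m$, replace the pair $(\mu_m^*,\sigma_m^*)$ in $\theta^*$
by the corresponding pair of $\theta_n$, and call the result $\theta_n'$.
Then $\theta_n'\in\Theta$ has density $g$, so $\theta_n'\in\Theta_0$.
In each remaining coordinate, $\theta_n$ converges to the finite value taken by $\theta_n'$.
Therefore $\dist(\theta_n,\Theta_0)\le\dist(\theta_n,\theta_n')\to0$.
\end{proof}

\subsection{Proof of lemma~\ref{lem:key}}
\label{sec:key}

\subsubsection{Step 1 : Counting the observations in an interval}

\begin{lem}
\label{lem:count}
With probability one there is a finite $W$ such that,
for every $n$ and every interval $I$ of length $|I|>0$,
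\[
 R_n(I)\le1+Wn|I|^{1/6}.
\]
\end{lem}

\begin{proof}
Put $h_{ij}\equiv|x_i-x_j|^{-1/3}$, and let $S_n$ be the sum of $h_{ij}$
over the ordered pairs $i\ne j$ with $i,j\le n$.
We first check that $\sup_nS_n/n^2<\infty$ with probability one.
This follows from the strong law for $U$-statistics \citep{H1961}, but a direct proof is short.

The moment $a\equiv E_0[h_{12}^2]$ is finite,
because $f_0$ is bounded and $|z|^{-2/3}$ is integrable near zero.
Terms of $S_n$ with no common index are independent,
and each term shares an index with at most $4n$ terms.
Hence $E_0[S_n]\le\sqrt a\,n^2$ and $\mathrm{Var}(S_n)\le4an^3$.
Chebyshev's inequality gives
\[
 \prob\bigl(S_n>(\sqrt a+1)n^2\bigr)\le4a/n.
\]
By the Borel--Cantelli lemma, $S_n/n^2$ is almost surely bounded along the powers of two.
Since $S_n$ increases with $n$, the ratio is then bounded along all $n$.

Let $W^2\equiv\sup_nS_n/n^2$.
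If $I$ contains $R\ge1$ of the first $n$ observations,
each ordered pair of them contributes at least $|I|^{-1/3}$ to $S_n$. Therefore
\[
 (R-1)^2\le R(R-1)\le|I|^{1/3}S_n\le W^2n^2|I|^{1/3}.\qedhere
\]
\end{proof}

\subsubsection{Step 2 : Integrating over the levels of the density}

For $t>0$, let $J_t\equiv\{x\mid f(x;\theta)>t\}$.
At each point of $J_t$ some component density exceeds $t$.
By (\ref{eq:bound}), $J_t$ is therefore empty for $t\ge v/\sigma_{(1)}$,
and for $\gamma\in\{1,\beta\}$ it is covered by the $M$ intervals
\[
 |x-\mu_m|\le\bigl(v\sigma_{(M)}^{\gamma-1}/t\bigr)^{1/\gamma},\qquad1\le m\le M.
\]
As $v\ge1$, lemma~\ref{lem:count} gives
\begin{equation}
 R_n(J_t)\le M\cdot1_{\{t<v/\sigma_{(1)}\}}
 +2vMWn\bigl(\sigma_{(M)}^{\gamma-1}/t\bigr)^{1/(6\gamma)}.
 \label{eq:level}
\end{equation}
For every $y\ge0$ we have $\log y=\log(y\wedge K)+\int_K^\infty1_{\{y>t\}}\,\rmd t/t$.
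Averaging this identity over $y=f(x_i;\theta)$, $1\le i\le n$, we get
\[
 \ell_n(\theta)=\frac1n\sum_{i=1}^n\log\{f(x_i;\theta)\wedge K\}
 +\frac1n\int_K^\infty R_n(J_t)\,\frac{\rmd t}{t}.
\]
Inserting (\ref{eq:level}) and integrating gives (\ref{eq:key}) with $C=12\beta vMW$.
This proves lemma~\ref{lem:key}, and with it theorem~\ref{thm:main}. \qed

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:tanaka} follows from two applications of the inequality (\ref{eq:key}).
The first keeps the largest scale parameter away from zero,
and the second identifies every limit point of the estimator.
The constraint serves only to control the middle term of (\ref{eq:key}),
which is the gain from placing each of the $M$ components on one observation.
This is why $\log b_n=o(n)$ suffices.
There is little room to relax this condition:
\citet{T2006} gives an example in which the mean log likelihood diverges
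for $b_n=\exp(-n^r)$ with $r>1$.

The proof needs only $\beta>1$, so Cauchy components are included.
It does not require $M$ to be the smallest number of components that represents $f_0$,
a restriction made in \citet{T2006} and \citet{T2009}.
When $M$ is larger than necessary, $\Theta_0$ can be unbounded,
and closeness to $\Theta_0$ does not imply convergence of the parameters
of a component whose weight tends to zero.

The theorem of \citet{TT2006}, on which the earlier proofs depend, follows from the same argument.
Under the constraint $\sigma_{(1)}\ge c_n$, with $c_n\to0$ and $\log c_n=o(n)$,
the middle term of (\ref{eq:key}) tends to zero for each fixed $K$,
so only the second application is needed.

\end{document}
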